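# The Dimension-Free Complexity of a Cocoercive Bounded Nonlinear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many function evaluations are needed to solve a bounded Nonlinear Complementarity Problem (NCP) with arbitrarily many unknowns. The function is assumed to be cocoercive on $\mathbb R^n$, with constant $L$, in the norm determined by the box. It need not be a gradient. We construct a deterministic method which reduces the complementarity gap to $\varepsilon\le L$ with $\exp(O(\sqrt{L/\varepsilon}\,\ln(2L/\varepsilon)))$ evaluations in every dimension. We also show that, in sufficiently high dimension, every method using local information needs $\exp(\Omega(\sqrt{L/\varepsilon}))$ queries, even if it is randomized or of Newton type. The worst-case function is built from a power penalty term. Thus the best gap that can be guaranteed in all dimensions after $N$ queries is $L(\ln N)^{-2+o(1)}$, in contrast with $O(L/N)$ for gradients. A weaker dimension-free upper bound is proved for cocoercive problems on arbitrary compact convex sets.

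**Keywords.** Bounded nonlinear complementarity problems, Variational inequalities, Cocoercive functions, Oracle complexity, Power penalty terms.

**AMS subject classifications.** 90C33, 90C60, 65K15.

## 1 Introduction

Bounded NCPs arise from double obstacle problems and from equilibrium models with capacity constraints [6], and they often have very many unknowns. Wang and Yang [16] approximate such a problem by a power penalty equation and estimate the approximation error. In their experiments the number of Newton iterations grows only slowly as the mesh is refined. They also remark on the difficulty of finding test functions beyond the well-behaved Lipschitz case. Two questions follow. Can a bounded NCP be solved with a number of function evaluations that does not depend on the number of unknowns? What do the hardest problems look like?

We measure the function in the norm supplied by the problem itself, in which each unknown is divided by the width of its interval. For the gradient of a smooth convex function the answer is then known. The Frank–Wolfe method reaches gap $\varepsilon$ with $O(L/\varepsilon)$ evaluations [10], and this is optimal on a high-dimensional box up to a logarithmic factor [8].

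Without a potential, the known estimates depend on a prox-function. The Mirror-Prox method [12, 14] with the Euclidean prox-function gives $O(nL/\varepsilon)$ for the weak gap, and the Halpern iteration [2] gives strong solutions at nearly the same cost. Methods with coordinatewise step sizes [5] depend on the trace of a fixed diagonal smoothness matrix, for which our assumption supplies the bound $nL$. Methods in $l_p$ geometry with $p<\infty$, such as [15], depend on the $l_p$-diameter of the box, which also grows with $n$.

In this paper we consider cocoercive functions, a classical class in the theory of variational inequalities [17]. It contains the gradients of smooth convex functions and all the functions admitted in [16]. For functions that are cocoercive on $\mathbb R^n$ with constant $L$ in the norm of the box, we prove that the best gap $\varepsilon_N$ that can be guaranteed in all dimensions with $N\ge3$ queries satisfies
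$$
\frac{L}{(120\ln (N+1))^2}\;\le\;\varepsilon_N\;\le\;CL\left(\frac{\ln\ln N}{\ln N}\right)^2 . \tag{1.1}
$$
Hence the dimension can be eliminated, but only at a cost that is exponential in $\sqrt{L/\varepsilon}$. We are not aware of an earlier published dimension-free bound for this class. The result concerns worst-case complexity, and the method is not intended for practical computation.

We use several known devices: averaging of the fictitious play type [9], contracting-point steps [3], the diagonal adaptive gradient rule [4, 11], and lower bounds in which each query reveals one link of a hidden chain [1, 8, 13]. The main new ingredient is a recursion in which the function is perturbed at every level. On a box, the combined cost of all these perturbations can be bounded by a single application of cocoercivity.

Section 2 states the problem and the assumption. The upper bounds are proved in Section 3 and the lower bound in Section 4.

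## 2 The bounded nonlinear complementarity problem

Let $f:\mathbb R^n\to\mathbb R^n$ and a vector $b<0$ be given. We use the formulation of [16].

**Problem 2.1** *Find $x,y\in\mathbb R^n$ such that*
$$
f(x)+y\le0,\quad x\le0,\quad x^\top(f(x)+y)=0,
$$
$$
b-x\le0,\quad y\le0,\quad y^\top(b-x)=0 .
$$

We write $\langle u,v\rangle=u^\top v$ and, in this section and the next, denote components by superscripts. For a function $G$, a compact convex set $K$ and a point $x\in K$, the *gap* and the *weak gap* are
$$
\Gamma(G,K,x)=\max_{u\in K}\langle G(x),x-u\rangle,\qquad
\Gamma_w(G,K,x)=\max_{u\in K}\langle G(u),x-u\rangle .
$$
If $G$ is monotone, then $\Gamma_w\le\Gamma$.

Let $\Omega=\{x:b\le x\le0\}$. For $x\in\Omega$ put $y=-[f(x)]_+$, where $[\cdot]_+$ is the componentwise positive part. All four inequalities of Problem 2.1 then hold, both complementarity products are nonnegative, and
$$
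x^\top(f(x)+y)+y^\top(b-x)=\Gamma(f,\Omega,x).
$$
This leads to the following approximate problem.

**Problem 2.2** *Given $\varepsilon>0$, find $x\in\Omega$ such that $\Gamma(f,\Omega,x)\le\varepsilon$.*

We impose one assumption on $f$.

**A.** $f$ is cocoercive in the norm of the box, i.e., there is a constant $L>0$ such that
$$
\Big(\sum_{i=1}^n|b^i|\,|f^i(x)-f^i(x')|\Big)^2\le L\,\langle f(x)-f(x'),x-x'\rangle,\qquad\forall x,x'\in\mathbb R^n .
$$

Both $L$ and the gap are unchanged if the variables are translated, or if $x^i$ is multiplied and $f^i$ divided by the same positive number.

**Remark 2.1** *In [16] it is assumed that, on all of $\mathbb R^n$,*
$$
\|f(x)-f(x')\|_2\le\beta\|x-x'\|_2^\gamma,\qquad \langle f(x)-f(x'),x-x'\rangle\ge\alpha\|x-x'\|_2^\xi,
$$
*with $\gamma\in(0,1]$ and $\xi\in(1,2]$. Dividing a segment into $m$ equal parts improves $\alpha$ to $m^{2-\xi}\alpha$, so necessarily $\xi=2$. Letting $\|x-x'\|_2\to\infty$ then gives $\gamma=1$. By the Cauchy–Schwarz inequality, every such $f$ satisfies Assumption A with $L=\beta^2\|b\|_2^2/\alpha$.*

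A *local method* with $N$ queries knows $b$ and $L$. It chooses $N$ points of $\mathbb R^n$ successively, possibly at random, and then returns a point of $\Omega$. At each query it receives information that depends only on the germ of $f$ at the query point, for example the value and all derivatives that exist. The methods of Section 3 are deterministic and use values only.

Throughout, $C$ and the constants in $O(\cdot)$ are absolute.

## 3 The recursive method and its convergence analysis

We begin with two results that hold for any norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$. Let $K$ be a compact convex set of diameter $r>0$. A *copy* of $K$ is a set $\rho K+v$ with $\rho>0$. If $G$ is 1-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_*$, $x_0\in K$, and $x$ minimizes $\langle G(x_0),\cdot\rangle$ over $K$, then
$$
\Gamma(G,K,x)\le r^2. \tag{3.1}
$$
Given an integer $M\ge1$, put $K_0=K$ and, for points $x_t\in K_{t-1}$ chosen successively, define
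$$
K_t=\frac{MK+x_1+\dots+x_t}{M+t}. \tag{3.2}
$$
Then $K_t\subset K_{t-1}$, and $K_t$ is a copy of $K$ with diameter $Mr/(M+t)$.

The first lemma converts weak solutions into strong ones with almost no loss of accuracy.

**Lemma 3.1** *Let $G$ be 1-Lipschitz on $K$, let $c\ge0$, and let $m\ge2$ be an integer. Suppose that a procedure returns, for each copy $K'\subset K$ of diameter $r'\ge r/m$, a point of $K'$ with weak gap at most $cr'^2$. Then at most $m^2$ calls and one evaluation of $G$ give $x\in K$ with*
$$
\Gamma(G,K,x)\le\Big(c+\frac{c+1}{m}\Big)r^2 .
$$

PROOF. Use (3.2) with $M=m$, taking for $x_t$ the point returned for $K_{t-1}$. Stop at $t=p:=m^2-m$, and use (3.1) to obtain $x\in K_p$ with $\Gamma(G,K_p,x)\le r^2/m^2$.

For $u\in K$, the point $u'=(mu+\sum_t x_t)/m^2$ lies in $K_p$, and
$$
x-u=m(x-u')+\frac1m\sum_{t=1}^p(x_t-x).
$$
Since $x\in K_{t-1}$, we have $\langle G(x),x_t-x\rangle\le\Gamma_w(G,K_{t-1},x_t)$. Therefore
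$$
\langle G(x),x-u\rangle\le\frac{r^2}{m}+cr^2\sum_{t\ge0}\frac{m}{(m+t)^2}\le\frac{r^2}m+\Big(1+\frac1m\Big)cr^2.\qquad\square
$$

This already gives a bound that is independent of the dimension and of the shape of the feasible set.

**Theorem 3.1** *Let $K$ be a compact convex set of diameter at most one in some norm, and suppose that*
$$
\|f(x)-f(x')\|_*^2\le L\langle f(x)-f(x'),x-x'\rangle,\qquad\forall x,x'\in K.
$$
*For $0<\varepsilon\le L$, a point $x\in K$ with $\Gamma(f,K,x)\le\varepsilon$ can be found with at most $(2L/\varepsilon)^{CL/\varepsilon}$ evaluations of $f$ and linear minimizations over $K$.*

PROOF. We may take $L=1$, so that $f$ is 1-Lipschitz. Put $c_j=32/(j+32)$. We construct procedures $\mathcal A_j$ which achieve gap $c_jr^2$ for every function $G=f+\text{constant}$ and every copy $K'\subset K$, where $r$ is the diameter of $K'$. For $j=0$ use (3.1).

Suppose that $\mathcal A_j$ is available, and write $c=c_j$. Apply it to $G$ to obtain $x_1$, and put $g_1=G(x_1)$. Then apply it to $G+g_1$ to obtain $x_2$, and put $g_2=G(x_2)$.

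If $\|g_1-g_2\|_*\le cr/2$, the identity $2g_2=(g_1+g_2)+(g_2-g_1)$ gives $\Gamma(G,K',x_2)\le\frac34cr^2$. Otherwise, cocoercivity gives, for $u\in K'$,
$$
\begin{aligned}
\langle G(u),x_1+x_2-2u\rangle
&\le\sum_{l=1}^2\big(\langle g_l,x_l-u\rangle-\|g_l-G(u)\|_*^2\big)\\
&\le\langle g_1,x_1-x_2\rangle+\langle g_1+g_2,x_2-u\rangle-\tfrac12\|g_1-g_2\|_*^2\\
&\le(2c-c^2/8)r^2 .
\end{aligned}
$$
Thus $x_2$ in the first case, and $(x_1+x_2)/2$ in the second, has weak gap at most $(c-c^2/16)r^2$.

Lemma 3.1 with $m=\lceil64/c^2\rceil$ now gives gap $(c-c^2/32)r^2\le c_{j+1}r^2$. This defines $\mathcal A_{j+1}$ by $O((j+1)^4)$ calls to $\mathcal A_j$ and as many further evaluations. Taking $j=\lceil32/\varepsilon\rceil$ proves the theorem. $\square$

On a box, the depth of the recursion can be reduced from order $L/\varepsilon$ to order $\sqrt{L/\varepsilon}$. After rescaling the variables and dividing $f$ by $L$, we may assume for the rest of this section that $\Omega$ is a cube of side one and that
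$$
\|f(x)-f(x')\|_1^2\le\langle f(x)-f(x'),x-x'\rangle,\qquad\forall x,x'\in\mathbb R^n. \tag{3.3}
$$
In particular, $f$ is monotone and $\|f(x)-f(x')\|_1\le\|x-x'\|_\infty$. All cubes below have edges parallel to the axes.

Each level of the new recursion multiplies the gap by $1-R/8$, at the price of a perturbation that may cost $O(R^2)$. Estimating these costs separately would limit the accuracy to $O(R)$. To reach $O(R^2)$, we pass a record of the earlier perturbations down the recursion. We call this record a probe.

Fix integers $J\ge1$ and $m\ge4$, and put
$$
R_j=\frac{64}{j+128},\qquad\delta_j=m^{3(j-J)},\qquad j=0,\dots,J .
$$
A *probe of level $j$* is a random triple $(a,h,\phi)$ of vectors in $\mathbb R^n$, taking finitely many values, such that
$$
\|h\|_\infty\le J-j,\qquad\|\phi\|_\infty\le R_j .
$$
Let $s$ be independent of the triple and uniformly distributed on the multiples of $\delta_0$ in $[0,\delta_j)$. With the probe we associate
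$$
G(x)=\mathbb Ef(x+a+sh),
$$
$$
d(x)=\frac{f(x+a+\delta_jh)-f(x+a)}{\delta_j},\qquad q(x)=\mathbb E\langle2\phi-h,d(x)\rangle .
$$
All expectations in this section are finite sums, which the method computes exactly.

**Lemma 3.2** *For a probe of level $j$ the following statements hold.*

*(i) $G$ is monotone and 1-Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|_1$.*

*(ii) We have $\|d(x)\|_1\le J$ and*
$$
\|d(x)-d(x')\|_1\le\frac{2\|x-x'\|_\infty}{\delta_j},\qquad |q(x)-q(x')|\le\frac{2(J+1)\|x-x'\|_\infty}{\delta_j}.
$$

*(iii) $-J(J+1)\le q(x)\le R_j^2$.*

*(iv) Let $j\ge1$, let $\iota$ be independent of the probe and uniform on $\{0,\dots,m^3-1\}$, and put $a'=a+\iota\delta_{j-1}h$. Then $(a',h,\phi)$ is a probe of level $j-1$ with the same $G$ and $q$.*

PROOF. Statements (i), (ii) and the lower bound in (iii) follow from the monotonicity and Lipschitz continuity of $f$, together with $\|2\phi-h\|_\infty\le J+1$. By (3.3), $\langle h,d\rangle\ge\|d\|_1^2$, and hence
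$$
\langle2\phi-h,d\rangle\le2R_j\|d\|_1-\|d\|_1^2\le R_j^2 .
$$
In (iv), the distribution over which $f$ is averaged is unchanged, and the differences defining $q$ telescope in $\iota$. $\square$

At level $j$ the recursion solves the following problem.

**Problem 3.1** *Given a probe of level $j$ and a cube $K$ of side $r\in[\delta_j,m^2\delta_j]$, find $x\in K$ such that*
$$
\Gamma(G,K,x)\le r^2\big(8R_j^2-4q(x)\big).
$$

Since $R_0=1/2$, the problem at level zero is solved by (3.1).

In the next three lemmas we fix a probe of level $j\ge1$ and abbreviate $R=R_j$, $\delta=\delta_j$ and $\delta'=\delta_{j-1}$. For $r\in[\delta/m^2,\delta/m]$, put $P=\lceil r/\delta'\rceil\le m^2$ and let $\tau=l\delta'$, where $l$ is uniform on $\{0,\dots,P-1\}$. Then
$$
\delta'\le r/m,\qquad0\le\tau\le r,\qquad\mathbb E\tau\ge(r-\delta')/2\ge3r/8. \tag{3.4}
$$
The following lemma adds a new perturbation to the probe without increasing the bound on $\phi$. It relies on the product structure of the box.

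**Lemma 3.3** *Let $r\in[\delta/m^2,\delta/m]$. Let $(\sigma,v)$ be a random pair of vectors, taking finitely many values, such that*
$$
\|\sigma\|_\infty\le1,\qquad\|v\|_\infty\le1,\qquad\mathbb E|\sigma^i|\le1/m\quad\text{for all }i .
$$
*Take this pair, $\tau$ and the probe to be independent, and define*
$$
\Theta(z)=\frac1r\,\mathbb E\langle2R\sigma-v,\;G(z+\tau v)-G(z)\rangle .
$$
*Then one can construct a probe of level $j-1$ whose functions $G^+$ and $q^+$ satisfy, for all $z\in\mathbb R^n$,*
$$
\|G^+(z)-\mathbb EG(z+\tau v)\|_1\le r/m, \tag{3.5}
$$
$$
q^+(z)=q(z)+\Theta(z)+O(J/m). \tag{3.6}
$$

PROOF. Let $a'$ be as in Lemma 3.2(iv), with $\iota$ independent of all the other variables. Put
$$
\hat\phi^i=(1-|\sigma^i|)\phi^i,\qquad\pi_l=(P-1-l)\delta'/r\in[0,1].
$$
Conditionally on all these variables, define the new probe to be
$$
\begin{array}{ll}
(a'+\tau v,\;h,\;\hat\phi)&\text{with probability }1-\pi_l,\\[2pt]
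(a'+\tau v,\;h+v,\;\hat\phi+R\sigma)&\text{with probability }\pi_l/2,\\[2pt]
(a'+(\tau+\delta')v,\;h-v,\;\hat\phi-R\sigma)&\text{with probability }\pi_l/2 .
\end{array}
$$
It has level $j-1$, because $\|h\pm v\|_\infty\le J-j+1$ and $\|\hat\phi\pm R\sigma\|_\infty\le R\le R_{j-1}$.

For $0\le s<\delta'$, the argument of $f$ in $G^+(z)$ differs from $z+\tau v+a'+sh$ by $0$, $sv$ or $(\delta'-s)v$. Each of these has norm at most $\delta'\le r/m$, which proves (3.5).

To prove (3.6), put $A=2\hat\phi-h$, $B=2R\sigma-v$ and
$$
f_{\alpha\beta}=f(z+a'+\tau v+\alpha\delta'h+\beta\delta'v),\qquad\alpha,\beta\in\{0,1\}.
$$
The three cases contribute $\langle A,f_{10}-f_{00}\rangle$, $\langle A+B,f_{11}-f_{00}\rangle$ and $\langle A-B,f_{10}-f_{01}\rangle$ to $\delta'q^+(z)$. Collecting terms gives $q^+(z)=I_1+I_2$, where
$$
I_1=\frac1{\delta'}\mathbb E\Big\langle A,\Big(1-\frac{\pi_l}2\Big)(f_{10}-f_{00})+\frac{\pi_l}2(f_{11}-f_{01})\Big\rangle,
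$$
$$
I_2=\frac1{2\delta'}\mathbb E\big[\pi_l\langle B,\,f_{01}-f_{00}+f_{11}-f_{10}\rangle\big].
$$

In $I_1$, first average over $\iota$. The quotients $(f_{1\beta}-f_{0\beta})/\delta'$ telescope to $d(z+(\tau+\beta\delta')v)$. By Lemma 3.2(ii), this vector is within $4r/\delta\le4/m$ of $d(z)$. Hence $I_1=\mathbb E\langle A,d(z)\rangle+O(J/m)$. Since $\sigma$ is independent of $(\phi,d(z))$,
$$
\big|\mathbb E\langle A,d(z)\rangle-q(z)\big|\le2R\sum_i\mathbb E|\sigma^i|\;\mathbb E|d^i(z)|\le J/m .
$$
Thus $I_1=q(z)+O(J/m)$.

In $I_2$ we use the identity
$$
\sum_{l=0}^{P-1}(P-1-l)(u_{l+1}-u_l)=\sum_{l=0}^{P-1}(u_l-u_0),
$$
valid for any sequence $(u_l)$. It shows that $I_2$ equals $\Theta(z)$ with $G$ replaced by
$$
\check G(x)=\tfrac12\mathbb E\big[f(x+a')+f(x+a'+\delta'h)\big].
$$
Since $\|\check G(x)-G(x)\|_1\le J\delta'\le Jr/m$ for all $x$, and $\|B\|_\infty\le2$, we obtain $I_2=\Theta(z)+O(J/m)$. This proves (3.6). $\square$

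We now show how the gap is reduced.

**Lemma 3.4** *Let $K$ be a cube of side $r\in[\delta/m^2,\delta/m]$, and let $c\ge0$ satisfy $8R_{j-1}^2-4q\le c$ on $K$. By solving $m^2+1$ instances of Problem 3.1 at level $j-1$, and evaluating $G$ at $m^2+1$ points, one can find $z\in K$ with*
$$
\Gamma_w(G,K,z)\le r^2\Big[\Big(1-\frac R8\Big)c+O\Big(\frac{c+J}m\Big)\Big].
$$
*The procedure does not use the value of $c$.*

PROOF. Put $M=m^2$ and $\eta=R/4$. Choose $x_0\in K$, put $g_0=G(x_0)$, and let $p_1$ minimize $\langle g_0,\cdot\rangle$ over $K_0=K$. For $t=1,\dots,M$, do the following.

1. Solve Problem 3.1 on the cube $(1-\eta)K_{t-1}+\eta p_t\subset K_{t-1}$, using the probe of Lemma 3.2(iv). Call the solution $x_t$.
2. Put $g_t=G(x_t)$ and define $K_t$ by (3.2).
3. With $\omega_t^i=\big(\sum_{t'=1}^t(g_{t'}^i-g_0^i)^2\big)^{1/2}$, choose
$$
p_{t+1}\in\operatorname*{argmin}_{u\in K_t}\Big\{\langle g_t,u\rangle+\frac1{2r}\sum_i\omega_t^i(u^i-p_t^i)^2\Big\}.
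$$

The cubes in Step 1, and also $K_M$, have sides in $[r/4,r]\subset[\delta',m^2\delta']$, so they are admissible at level $j-1$. Let $\bar x$ and $\bar g$ be the means of $x_1,\dots,x_M$ and $g_1,\dots,g_M$. Then $K_M=(K+\bar x)/2$.

We first record the usual estimate for the adaptive rule in Step 3 (cf. [4, 11]). Let $z\in K_M$, fix a component, and omit its index. The optimality of $p_{t+1}$ gives
$$
g_t(p_{t+1}-z)\le\frac{\omega_t}{2r}\big[(p_t-z)^2-(p_{t+1}-z)^2-(p_t-p_{t+1})^2\big].
$$
With $\omega_0=0$, Young's inequality and $(g_t-g_0)^2=\omega_t^2-\omega_{t-1}^2$ give
$$
(g_t-g_0)(p_t-p_{t+1})\le\frac{\omega_t}{2r}(p_t-p_{t+1})^2+r(\omega_t-\omega_{t-1}).
$$
Both inequalities also hold when $\omega_t=0$. Add them and sum over $t$, using that $\omega_t$ is nondecreasing, $|p_t-z|\le r$ and $g_0(p_1-p_{M+1})\le0$. Summing over the components then yields
$$
\sum_{t=1}^M\langle g_t,p_t-z\rangle\le\tfrac32r\|\omega_M\|_1. \tag{3.7}
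$$

Define
$$
\varpi^i=\Big(\sum_{t=1}^M(g_t^i-\bar g^i)^2\Big)^{1/2},\qquad S=\frac1M\sum_i\varpi^i .
$$
Since $\|\bar g-g_0\|_1\le r$, the triangle inequality gives $\|\omega_M\|_1/M\le S+r/m$. The point $(1-\eta)z+\eta p_t$ belongs to the cube in Step 1, and so
$$
\langle g_t,x_t-z\rangle\le(1-\eta)^2\Big(\frac{M}{M+t-1}\Big)^2cr^2+\eta\langle g_t,p_t-z\rangle .
$$
From now on let $t$ be uniform on $\{1,\dots,M\}$ and independent of $\tau$. Averaging and using (3.7), we obtain, for every $z\in K_M$,
$$
\mathbb E\langle g_t,x_t-z\rangle\le\Big(\frac12+\frac1M\Big)(1-\eta)^2cr^2+\frac38Rr\Big(S+\frac rm\Big). \tag{3.8}
$$

We remove the term containing $S$ by a perturbation. Put $\sigma_t^i=(g_t^i-\bar g^i)/\varpi^i$, with value zero if $\varpi^i=0$, and
$$
v_t=R\sigma_t+\frac{x_t-\bar x}{4r}.
$$
Since $\sum_t(\sigma_t^i)^2\le1$, we have $\|\sigma_t\|_\infty\le1$ and $\mathbb E|\sigma_t^i|\le M^{-1/2}=1/m$. Also $\|v_t\|_\infty\le1$ and $\mathbb E\sigma_t=\mathbb Ev_t=0$. Moreover, $\mathbb E\langle g_t,\sigma_t\rangle=S$, and monotonicity gives
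$$
\mathbb E\langle g_t,x_t-\bar x\rangle=\mathbb E\langle g_t-G(\bar x),x_t-\bar x\rangle\ge0 .
$$
By (3.4), therefore,
$$
\mathbb E\langle g_t,\tau v_t\rangle\ge\tfrac38RrS. \tag{3.9}
$$

Apply Lemma 3.3 to $(\sigma_t,v_t)$, and let $z\in K_M$ solve Problem 3.1 on $K_M$ for the resulting probe. Put $Z=z+\tau v_t$, so that $\mathbb EZ=z$. For $u\in K$, monotonicity gives
$$
\langle G(u),z-u\rangle\le\mathbb E\langle G(Z),Z-u\rangle. \tag{3.10}
$$
With $u'=(u+\bar x)/2\in K_M$, we decompose
$$
Z-u=2(z-u')+(x_t-Z)+w,
$$
where
$$
w=\bar x-x_t+2\tau v_t=4rR\sigma_t-(4r-2\tau)v_t .
$$
We estimate the three corresponding terms in (3.10).

The cube $K_M$ has side $r/2$. Hence (3.5), the choice of $z$, and (3.6) give
$$
\begin{aligned}
2\,\mathbb E\langle G(Z),z-u'\rangle
&\le\frac{r^2}2\big(8R_{j-1}^2-4q^+(z)\big)+\frac{r^2}m\\
&\le\frac c2r^2-2r^2\Theta(z)+O(J/m)r^2 .
\end{aligned} \tag{3.11}
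$$
Next, monotonicity, (3.8) and (3.9) give
$$
\begin{aligned}
\mathbb E\langle G(Z),x_t-Z\rangle&\le\mathbb E\langle g_t,x_t-z-\tau v_t\rangle\\
&\le\frac c2(1-\eta)^2r^2+O\Big(\frac{c+1}m\Big)r^2 .
\end{aligned} \tag{3.12}
$$
Finally, $\mathbb Ew=0$, $4r-2\tau\ge2r$ and $\langle G(Z)-G(z),v_t\rangle\ge0$. Therefore
$$
\mathbb E\langle G(Z),w\rangle=\mathbb E\langle G(Z)-G(z),w\rangle\le2r^2\Theta(z). \tag{3.13}
$$
When (3.11)–(3.13) are added, the terms containing $\Theta(z)$ cancel. Since $\frac12(1+(1-\eta)^2)\le1-\eta/2=1-R/8$, the lemma follows. $\square$

**Lemma 3.5** *There is an absolute constant $C_0\ge4$ such that, with $m=\lceil C_0J^5\rceil$, Problem 3.1 at level $j$ can be solved by at most $2m^8$ solutions of Problem 3.1 at level $j-1$ and $O(m^8)$ evaluations of $G$ and $q$.*

PROOF. First consider a cube $K'$ of side $r'=\delta/m$, and put
$$
c=8R_{j-1}^2-4\min_{K'}q .
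$$
By Lemma 3.2, $0\le c=O(J^2)$ and $q$ varies by $O(J/m)$ on $K'$. Lemma 3.1, applied to the procedure of Lemma 3.4, gives $x\in K'$ with
$$
\Gamma(G,K',x)\le r'^2\Big[\Big(1-\frac R8\Big)\big(8R_{j-1}^2-4q(x)\big)+O(J^2/m)\Big].
$$
Since $R_{j-1}=R/(1-R/64)$,
$$
\Big(1-\frac R8\Big)R_{j-1}^2\le R^2\,\frac{1-R/8}{1-R/32}\le R^2\Big(1-\frac{3R}{32}\Big).
$$
Using also $q(x)\le R^2$, we obtain
$$
\Gamma(G,K',x)\le r'^2\big(\mu-4q(x)\big),\qquad\mu=8R^2-\frac{R^3}4+\frac{CJ^2}m. \tag{3.14}
$$

Now let $K$ have side $r\in[\delta,m^2\delta]$, and put $\theta=r'/r\in[m^{-3},m^{-1}]$. Choose $x_0\in K$ satisfying (3.1). For $t=1,\dots,m^4$, let $x_t$ satisfy (3.14) on the cube
$$
K_t'=(1-\theta)x_{t-1}+\theta K .
$$
Write $\Gamma_t=\Gamma(G,K,x_t)$. For $u\in K$ and $u'=(1-\theta)x_{t-1}+\theta u$ we have
$$
\theta(x_t-u)=(x_t-u')+(1-\theta)(x_{t-1}-x_t).
$$
Monotonicity and $x_t\in K_t'$ give
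$$
\langle G(x_t),x_{t-1}-x_t\rangle\le\langle G(x_{t-1}),x_{t-1}-x_t\rangle\le\theta\,\Gamma_{t-1}.
$$
Consequently,
$$
\Gamma_t\le(1-\theta)\Gamma_{t-1}+\theta r^2\big(\mu-4q(x_t)\big).
$$
Summing over $t$, and using $\Gamma_0\le r^2$ and $\Gamma_{m^4}\ge0$, we find
$$
\min_{1\le t\le m^4}\big(\Gamma_t+4r^2q(x_t)\big)\le r^2\Big(\mu+\frac1{\theta m^4}\Big)\le r^2\Big(\mu+\frac1m\Big).
$$
Since $R\ge R_J\ge64/(129J)$, a sufficiently large $C_0$ ensures $\mu+1/m\le8R^2$. A minimizing $x_t$ then solves Problem 3.1. The number of calls at level $j-1$ is at most $m^4\cdot m^2(m^2+1)\le2m^8$. $\square$

We can now prove the main result of this section.

**Theorem 3.2** *Let $f$ satisfy Assumption A and let $0<\varepsilon\le L$. There is a deterministic method which solves Problem 2.2 with at most*
$$
\left(\frac{2L}{\varepsilon}\right)^{C\sqrt{L/\varepsilon}}
$$
*evaluations of $f$ at points of $\mathbb R^n$. The constant $C$ is independent of $n$, $b$ and $f$.*

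PROOF. Normalize the problem as in (3.3). The probe $a=h=\phi=0$ has level $J$, with $G=f$ and $q=0$, and the side of $\Omega$ equals $\delta_J=1$. By Lemma 3.5 and induction on the level, we obtain $x\in\Omega$ with normalized gap at most
$$
8R_J^2=\frac{2^{15}}{(J+128)^2}.
$$
It therefore suffices to take $J=\lceil182\sqrt{L/\varepsilon}\,\rceil$.

The recursion makes $m^{O(J)}$ evaluations of functions $G$ and $q$. On passing to the next level, the number of values of a probe is multiplied by at most $m^3\cdot m^2\cdot m^2\cdot3$, corresponding to $\iota$, $t$, $l$ and the three cases in Lemma 3.3. The variable $s$ takes at most $m^{3J}$ values. Hence each evaluation of $G$ or $q$ costs $m^{O(J)}$ evaluations of $f$. Since $m=O(J^5)$, the total has the stated form. $\square$

## 4 A worst-case test problem

We now show that the exponent $\sqrt{L/\varepsilon}$ is necessary. The construction uses a power penalty term $v^{1/k}$ of the kind in [16], with two changes. The power $k$ grows logarithmically with the size of the problem, and the penalty constant of each component is the mass carried by the later components. A triangular coupling then restores monotonicity. The skew part of its linear term is a finite section of Gossez's operator [7], up to a factor.

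In this section components of vectors in $\mathbb R^T$ carry subscripts. Let $T\ge2$ be an integer, and put
$$
k=2\ln T,\qquad\rho=\frac1{2T},\qquad\varphi(t)=\frac{t^{1+1/k}}{1+1/k}.
$$
On the simplex $\Sigma=\{v\in\mathbb R^T:v\ge0,\ \sum_jv_j=1\}$ define
$$
\lambda_j(v)=\rho+\sum_{i>j}v_i,\qquad
\Phi_j(v)=\lambda_j(v)\,v_j^{1/k}+3v_j+\sum_{i<j}\big(4v_i-\varphi(v_i)\big).
$$
Since $0\le\varphi(t)\le t$ on $[0,1]$, we have $0\le\Phi_j\le5$.

**Lemma 4.1** *For all $v,v'\in\Sigma$,*
$$
\|v-v'\|_1^2\le44(\ln T)^2\,\langle\Phi(v)-\Phi(v'),v-v'\rangle .
$$

PROOF. Put $\Delta=v-v'$, let $E$ denote the inner product on the right, and let
$$
D(s,t)=\varphi(s)-\varphi(t)-\varphi'(t)(s-t).
$$
The linear terms of $\Phi$ contribute $\|\Delta\|_2^2+2(\sum_j\Delta_j)^2=\|\Delta\|_2^2$ to $E$. In the remaining terms, interchange the order of summation and use $\sum_{j>i}\Delta_j=\lambda_i(v)-\lambda_i(v')$. This gives
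$$
E=\|\Delta\|_2^2+\sum_j\big[\lambda_j(v)D(v_j',v_j)+\lambda_j(v')D(v_j,v_j')\big].
$$

Let $r_j=v_j+v_j'$ and $W_j=1/T+\sum_{i\ge j}r_i$. Indices with $r_j=0$ are omitted from the sums below. Since $k\ge1$, we have $\varphi''\ge r_j^{1/k-1}/k$ on $(0,r_j]$. Hence both values of $D$ are at least $r_j^{1/k-1}\Delta_j^2/(2k)$. Also $r_j^{1/k}\le2k$ and $\lambda_j(v)+\lambda_j(v')+r_j=W_j$. Therefore
$$
E\ge\frac1{2k}\sum_jW_jr_j^{1/k-1}\Delta_j^2,
$$
and the Cauchy–Schwarz inequality gives
$$
\|\Delta\|_1^2\le2kE\sum_j\frac{r_j^{1-1/k}}{W_j}.
$$
Considering $r_j\ge T^{-2}$ and $r_j<T^{-2}$ separately, we see that $r_j^{1-1/k}\le e(r_j+T^{-2})$. Furthermore, $r_j/W_j\le\ln(W_j/W_{j+1})$ and $W_j\ge1/T$. The last sum is thus at most
$$
e\big(\ln(2T+1)+1\big)\le4e\ln T .
$$
Since $16e<44$, the lemma follows. $\square$

For $s\in\mathbb R^T$, let $V(s)$ be the point $v\in\Sigma$ satisfying
$$
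\langle\Phi(v)-s,u-v\rangle\ge0,\qquad\forall u\in\Sigma. \tag{4.1}
$$
A solution exists because $\Phi$ is continuous and $\Sigma$ is compact and convex [6]. It is unique by Lemma 4.1. Let $V^{(j)}(s)$ be defined in the same way on the face of $\Sigma$ where $v_l=0$ for all $l>j$. It depends only on $s_1,\dots,s_j$.

**Lemma 4.2** *For all $s,s'\in\mathbb R^T$,*
$$
\|V(s)-V(s')\|_1^2\le44(\ln T)^2\langle V(s)-V(s'),s-s'\rangle, \tag{4.2}
$$
$$
\langle V(s),s\rangle\ge s_T-5. \tag{4.3}
$$
*Moreover, if $s_l\le s_j-\rho$ for all $l>j$, then $V(s)=V^{(j)}(s)$.*

PROOF. Test (4.1) for $s$ with $V(s')$ and for $s'$ with $V(s)$, add, and apply Lemma 4.1. This gives (4.2). Taking for $u$ the last unit vector and using $0\le\Phi\le5$ gives (4.3).

Finally, let $v=V^{(j)}(s)$. For $l>j$,
$$
\Phi_l(v)-\Phi_j(v)=v_j-\varphi(v_j)-\rho v_j^{1/k}\ge-\rho .
$$
Under the stated condition it follows that
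$$
\Phi_l(v)-s_l\ge\Phi_j(v)-s_j\ge\langle\Phi(v)-s,v\rangle .
$$
Thus (4.1) holds at every vertex of $\Sigma$, and $v=V(s)$. $\square$

**Theorem 4.1** *Let $N\ge1$, $n\ge2^{12}(N+1)^5$, $b<0$ and $L>0$. For every local method with $N$ queries, there is a Lipschitz continuous and strongly monotone function $f$ satisfying Assumption A such that, with probability at least $1/2$, the returned point $x$ satisfies*
$$
\Gamma(f,\Omega,x)>\frac{L}{(120\ln(N+1))^2}.
$$

PROOF. Put $T=N+1$. By translation and scaling, it suffices to work on $\Omega=[-1,1]^n$ with $L=(120\ln T)^2$, and to prove that the gap exceeds one.

Choose $T$ disjoint blocks of $B=\lfloor n/T\rfloor$ coordinates. Then $B\ge4096T^4$ and $n\le2TB$. Let $\zeta_j\in\mathbb R^n$ have entries $\pm1$ on the $j$th block and vanish elsewhere. Define
$$
\nu(x)=\Big(1+\frac{\|x\|_2^2}n\Big)^{1/2},\qquad
s_j(x)=\frac8B\langle\zeta_j,x\rangle+\Big(1-\frac jT\Big)\nu(x),
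$$
$$
f(x)=\frac xn+\sum_{j=1}^TV_j(s(x))\,\nabla s_j(x). \tag{4.4}
$$

We first check Assumption A. Write $v=V(s(x))$ and $v'=V(s(x'))$. The functions $s_j$ are convex and $v,v'\ge0$. Hence
$$
\langle f(x)-f(x'),x-x'\rangle\ge\frac{\|x-x'\|_2^2}n+\langle v-v',s(x)-s(x')\rangle. \tag{4.5}
$$
By (4.2), $f$ is strongly monotone. Next, $\|\nabla\nu\|_1\le1$, so $\|\nabla s_j\|_1\le9$, and the Hessian of $\nu$ lies between $0$ and $I/n$. Therefore
$$
\|f(x)-f(x')\|_1\le9\|v-v'\|_1+\frac{2\|x-x'\|_2}{\sqrt n}.
$$
The Cauchy–Schwarz inequality, (4.2) and (4.5) now give
$$
\|f(x)-f(x')\|_1^2\le\big(81\cdot44(\ln T)^2+4\big)\langle f(x)-f(x'),x-x'\rangle .
$$
The factor on the right is at most $3600(\ln T)^2$. Since the sides of $\Omega$ have length two, Assumption A holds with the stated $L$. In particular, $f$ is Lipschitz continuous.

Next we bound the gap from below. The point $x^*=-\sum_j\zeta_j$ lies in $\Omega$ and satisfies $s_j(x^*)\le-8+\sqrt2$ for every $j$. Also $\langle x,x-x^*\rangle\ge-n/4$ for all $x$. By convexity and (4.3), every $x\in\Omega$ satisfies
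$$
\begin{aligned}
\Gamma(f,\Omega,x)&\ge-\frac14+\sum_jV_j(s(x))\big(s_j(x)-s_j(x^*)\big)\\
&\ge s_T(x)+\frac{11}4-\sqrt2 .
\end{aligned} \tag{4.6}
$$

Now choose all the signs in $\zeta_1,\dots,\zeta_T$ independently and uniformly, and suppose first that the method is deterministic. Let $f^{(j)}$ be defined by (4.4) with $V^{(j)}$ in place of $V$. It depends only on $\zeta_1,\dots,\zeta_j$.

Consider an auxiliary run in which the $j$th query is answered using $f^{(j)}$. Extend the rules of the method arbitrarily to any inconsistent sequences of answers. Let $x_1,\dots,x_N$ be the queries and $x_T\in\Omega$ the returned point. Then $x_j$ depends only on $\zeta_1,\dots,\zeta_{j-1}$. Consider the event
$$
\Big|\frac8B\langle\zeta_l,x_j\rangle\Big|<\frac{\nu(x_j)}{4T}\qquad\text{for all }1\le j\le l\le T. \tag{4.7}
$$
For fixed $j$, condition on $\zeta_1,\dots,\zeta_{j-1}$. The variables $\frac8B\langle\zeta_l,x_j\rangle$, $l\ge j$, have mean zero, and their variances sum to at most $64n\,\nu(x_j)^2/B^2$. By Chebyshev's inequality and a union bound, (4.7) fails with probability at most
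$$
\frac{1024\,T^3n}{B^2}\le\frac{2048\,T^4}B\le\frac12 .
$$

Suppose that (4.7) holds. For $l>j$,
$$
s_l(x_j)-s_j(x_j)<\frac{\nu(x_j)}{2T}-\frac{\nu(x_j)}T\le-\rho .
$$
These strict inequalities persist near $x_j$, so $f=f^{(j)}$ in a neighbourhood of $x_j$ by Lemma 4.2. By induction on $j$, the auxiliary run is the actual run on $f$.

Since $x_T\in\Omega$, (4.7) also gives $|s_T(x_T)|<\sqrt2/8$. Thus (4.6) yields
$$
\Gamma(f,\Omega,x_T)>\frac{11}4-\frac{9\sqrt2}8>1 .
$$

For a randomized method, apply this argument to each value of its random seed and average. Some choice of the signs then gives failure probability at least $1/2$. $\square$

Combining the two main theorems gives the result announced in Section 1.

**Corollary 4.1** *Let $\varepsilon_N$ be the infimum of the numbers $\varepsilon$ with the following property: for every dimension and every box, some local method with $N$ queries solves Problem 2.2, with probability greater than $1/2$, for each $f$ satisfying Assumption A. Then (1.1) holds for all $N\ge3$. In particular,*
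$$
\varepsilon_N=L(\ln N)^{-2+o(1)}\qquad\text{as }N\to\infty .
$$

PROOF. The lower bound is Theorem 4.1. For large $N$, apply Theorem 3.2 with $\sqrt{L/\varepsilon}$ equal to a sufficiently small multiple of $\ln N/\ln\ln N$. The remaining values of $N$ are covered by (3.1) after increasing $C$. $\square$

We close with the limits of these results. The two sides of (1.1) differ by a factor of order $(\ln\ln N)^2$. The strong monotonicity constant that we establish for (4.4) is only $1/n$, so the lower bound does not conflict with the fast convergence observed in [16] on smooth obstacle problems. Finally, the proof of Theorem 3.2 uses more than monotonicity and Lipschitz continuity only in the bound $q\le R_j^2$ of Lemma 3.2. We do not know whether the same rate holds for all functions that are monotone and Lipschitz continuous in the norm of the box.
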